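\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\begin{document}

\title{A Short Proof of Distributed Small-Signal Stability Conditions for a Reduced-Order Microgrid Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nandanoori, Kundu, Du, Tuffner and Schneider gave six matrix inequalities, checked one line at a time, for the small-signal stability of a linear reduced-order model of an unbalanced inverter-based microgrid. Their proof constructs a Lyapunov function and invokes LaSalle's principle. In this work the theorem, with one necessary correction of a misprint, is proved from the Cauchy--Schwarz inequality. Each eigenvalue solves a scalar quadratic equation, and the conditions fix the sign of a single discriminant. Under weaker sign assumptions on the network matrices, five of the six conditions imply that every solution converges exponentially to an equilibrium. Two-bus examples show that the conditions can be met and that the misprint matters. It is also noted that, in islanded operation, the corrected conditions can be met only when the load conductances vanish.
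\end{abstract}

\section*{Nomenclature}
\begin{tabular}{cl}
$\phi,\rho$ & Angle and voltage deviations (vectors)\\
$\tau$ & Filter time constant\\
$\Lambda_p,\Lambda_q$ & Inverse \textit{P-f} and \textit{Q-V} droop gains\\
$B,G$ & Line susceptance and conductance matrices\\
$\tilde B,\tilde G$ & Twice the load susceptances, conductances\\
$B',G'$ & First-order electromagnetic corrections\\
$u^*$ & Conjugate transpose of $u$\\
$\|u\|_X$ & $(u^*Xu)^{1/2}$, for $X\succeq0$
\end{tabular}

\section{Introduction}
Whether a microgrid of droop-controlled inverters is stable depends jointly on its droop gains and its impedances. Conditions that involve only two neighboring buses are attractive, because a local change to the network then calls only for a local test. Conditions of this kind for lossy, unbalanced networks were given by Nandanoori \emph{et al.}\ \cite[Theorem~1]{N}. The purpose of this work is to give a simpler proof of their theorem.

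\subsection{Review of Relevant Works}
The model goes back to Vorobev \emph{et al.}\ \cite{Vmodel}, who kept the line dynamics to first order in the Laplace variable. In \cite{Vrules}, the same authors used a Lyapunov function to obtain distributed conditions for balanced networks without shunt elements. The proof in \cite{N} extends that construction. It introduces two state transformations and a Lyapunov matrix, writes the derivative as a $4\times4$ block form, bounds this form by a block-diagonal one, takes a Schur complement, and applies LaSalle's principle. In the last step, convergence is inferred from uniqueness of the equilibrium. A further argument is needed there, since uniqueness does not exclude undamped oscillations. No other proof of the theorem is known to the author.

Testing a quadratic eigenvalue problem against its own eigenvector is a classical device \cite{TM}. Spectral arguments were applied to the frequency dynamics of lossy microgrids in \cite{Schiffer,GS}, and frequency-dependent multipliers underlie the decentralized certificates of \cite{Vdec,Vpnp}. Three ingredients below come from \cite{N}, which in turn follows \cite{Vrules}: the splitting of matrices over lines, the choice of which diagonal terms absorb each coupling term, and the factor $1+2\tau s$, which is the Laplace form of the test vectors used there.

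\subsection{Summary of Contributions}
The proof given here consists of one scalar identity and one discriminant inequality. It needs no Lyapunov function, state transformation, block matrix or invariance principle. It also 1) excludes undamped oscillations, even when the non-strict conditions hold with equality; 2) shows that the second of the six conditions can be omitted; and 3) does not require a unique equilibrium. The fifth condition is misprinted in \cite{N} and is taken in the form that the proof in \cite{N} uses.

Section~\ref{sec:model} sets out the model and its assumptions, and Section~\ref{sec:main} contains the proof. Section~\ref{sec:examples}, on which the proof does not depend, examines the scope of the conditions. Section~\ref{sec:conclusion} concludes.

\section{Description of Microgrid Model}\label{sec:model}
\subsection{Reduced-Order Dynamic Model}
Consider $N$ inverter buses, each with at least one neighbor. The linearized model \cite[Eq.~(8)]{N} is
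\begin{equation}\label{eq:model}
\begin{aligned}
\tau\Lambda_p\ddot\phi+(\Lambda_p-B')\dot\phi+B\phi+(G+\tilde G)\rho-G'\dot\rho&=0,\\
(\tau\Lambda_q-B')\dot\rho+(\Lambda_q+B+\tilde B)\rho-G\phi+G'\dot\phi&=0.
\end{aligned}
\end{equation}
Unbalance enters only through the values of the coefficients. The eight $N\times N$ matrices are real and symmetric, and their off-diagonal entries vanish except between neighbors. The only further assumptions are
\begin{equation}\label{eq:signs}
\tau>0,\qquad \Lambda_p,\Lambda_q\succ0,\qquad \tilde B,\tilde G,B'\succeq0,
\end{equation}
all of which are implied by those of \cite{N}. Let us abbreviate
\begin{equation}\label{eq:abbr}
\begin{aligned}
H&=G+G'/(2\tau), & K&=H+\tilde G,\\
C&=(\Lambda_p-2B')/\tau, & D&=\Lambda_q-B'/\tau,\\
F&=\Lambda_q+B+\tilde B-\tilde G/2, & S&=2B-\tilde G.
\end{aligned}
\end{equation}

\subsection{Splitting over the Lines}
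Let $X$ be any of these matrices, let $\sigma_i$ be its $i$-th row sum, and let $n_i$ be the number of neighbors of bus $i$. As in \cite[Eq.~(18)]{N}, the line $(i,k)$ is assigned the matrix
\[
[X]_{ik}=\begin{bmatrix}\sigma_i/n_i-X_{ik}&X_{ik}\\X_{ik}&\sigma_k/n_k-X_{ik}\end{bmatrix},
\]
which is linear in $X$. The diagonal entries assigned to bus $i$ add up to $X_{ii}$. Hence, writing $u_{ik}=(u_i,u_k)^\top$ and counting each line once,
\begin{equation}\label{eq:split}
u^*Xv=\sum_{(i,k)}u_{ik}^*[X]_{ik}v_{ik},\qquad u,v\in\mathbb C^N.
\end{equation}

\section{Main Result: Parametric Stability Conditions}\label{sec:main}
\subsection{Scalar Reformulation of Stability Conditions}
The conditions below make $D$ nonsingular, so that \eqref{eq:model} is a linear system with state $(\phi,\rho,\dot\phi)$. Let $s$ be an eigenvalue and put $z=2\tau s$. In this section, $(\phi,\rho)\ne0$ denotes the constant complex amplitude of a solution $e^{st}(\phi,\rho)$. Substitution into \eqref{eq:model} gives
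\begin{align*}
\Big(\tfrac{z(1+z)}{4\tau}\Lambda_p+\tfrac z4C+B\Big)\phi+\Big(K-\tfrac{1+z}{2\tau}G'\Big)\rho&=0,\\
\Big(\tfrac z2D+F+\tfrac12\tilde G\Big)\rho-\Big(H-\tfrac{1+z}{2\tau}G'\Big)\phi&=0.
\end{align*}
Multiply these equations by $\phi^*$ and $\rho^*$, respectively, and add them. Since $\rho^*X\phi$ is the conjugate of $\phi^*X\rho$, the sum is
\begin{equation}\label{eq:quadratic}
(1+z)(pz-j\theta)+az+b+j\eta=0,
\end{equation}
with the real coefficients
\begin{align*}
p&=\phi^*\Lambda_p\phi/(4\tau),\qquad a=\tfrac14\phi^*C\phi+\tfrac12\rho^*D\rho,\\
\theta&=\operatorname{Im}(\phi^*G'\rho)/\tau,\qquad \eta=\operatorname{Im}(\phi^*K\rho+\phi^*H\rho),\\
b&=\phi^*B\phi+\rho^*(F+\tfrac12\tilde G)\rho+\operatorname{Re}(\phi^*\tilde G\rho)\\
 &=\rho^*F\rho+\tfrac12\phi^*S\phi+\tfrac12\|\phi+\rho\|_{\tilde G}^2.
\end{align*}
To eliminate $\theta$, multiply \eqref{eq:quadratic} by $1+\bar z$ and take the real part. With $z=x+jy$, this yields
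\begin{equation}\label{eq:key}
x\big(p|1+z|^2+a(1+x)+b\big)+\big(ay^2+\eta y+b\big)=0.
\end{equation}
If $a>0$ and $\eta^2<4ab$, then $b>0$ and the second bracket is positive, so \eqref{eq:key} forces $x<0$.

\subsection{Conditions for $\eta^2<4ab$}
Suppose that, on every line $(i,k)$,
\begin{subequations}\label{eq:cond}
\begin{gather}
[K]_{ik}\succeq0,\qquad [C]_{ik}\succeq[K]_{ik},\qquad [F]_{ik}\succeq[K]_{ik},\label{eq:condA}\\
[D]_{ik}\succ0,\qquad [S]_{ik}\succeq[H]_{ik}[D]_{ik}^{-1}[H]_{ik}.\label{eq:condB}
\end{gather}
\end{subequations}
In the notation \eqref{eq:abbr}, these are the first, third, fourth, fifth and sixth conditions of \cite[Eq.~(19)]{N}, with the fifth corrected as explained in Section~\ref{sec:misprint}.

By \eqref{eq:split}, $C\succeq K\succeq0$, $F\succeq K$, $D\succ0$ and $S\succeq0$. In particular, $a,b\ge0$. Moreover, the Cauchy--Schwarz inequality and \eqref{eq:condB} give, for all $u$ and $v$,
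\begin{equation}\label{eq:CS}
\begin{aligned}
|u^*Hv|&=\Big|\sum_{(i,k)}\big([D]_{ik}^{-1/2}[H]_{ik}u_{ik}\big)^*\big([D]_{ik}^{1/2}v_{ik}\big)\Big|\\
&\le\|u\|_S\|v\|_D.
\end{aligned}
\end{equation}
Applying Cauchy--Schwarz also to the form $K$, and then in $\mathbb R^2$, one obtains
\begin{equation}\label{eq:chain}
\begin{aligned}
|\eta|&\le|\phi^*K\rho|+|\phi^*H\rho|\\
&\le\|\phi\|_C\|\rho\|_K+\|\rho\|_D\|\phi\|_S\\
&\le\big(\|\phi\|_C^2+2\|\rho\|_D^2\big)^{1/2}\big(\|\rho\|_K^2+\tfrac12\|\phi\|_S^2\big)^{1/2}\\
&\le(4a)^{1/2}\,b^{1/2}.
\end{aligned}
\end{equation}

Now let $\rho\ne0$, so that $a>0$, and suppose that equality holds throughout \eqref{eq:chain}. By the first step, $\phi^*K\rho$ and $\phi^*H\rho$ have zero real part, and hence so does their difference $\phi^*\tilde G\rho$. By the last step, $\rho^*F\rho=\rho^*K\rho$ and $\tilde G(\phi+\rho)=0$. Therefore $\rho^*\tilde G\rho=-\operatorname{Re}(\phi^*\tilde G\rho)=0$, and \eqref{eq:CS} gives
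\[
\rho^*F\rho=\rho^*K\rho=\rho^*H\rho\le\tfrac12\rho^*(S+D)\rho.
\]
This contradicts $2F-S-D=\Lambda_q+2\tilde B+B'/\tau\succ0$. Thus
\begin{equation}\label{eq:strict}
\rho\ne0\quad\Longrightarrow\quad a>0\ \text{ and }\ \eta^2<4ab.
\end{equation}

\begin{theorem}\label{thm:main}
Let the model \eqref{eq:model} satisfy the assumptions of Section~\ref{sec:model}, and let \eqref{eq:cond} hold on every line. Then every nonzero eigenvalue has negative real part, and zero, if it is an eigenvalue, is semisimple. Consequently the microgrid is small-signal stable: every equilibrium is Lyapunov stable, and every solution converges exponentially to an equilibrium, at which $\rho=0$ and $B\phi=0$. If the origin is the only equilibrium, it is exponentially stable.
\end{theorem}

\begin{proof}
Consider an eigenvalue with $x\ge0$ and any of its eigenvectors. By \eqref{eq:key} and \eqref{eq:strict}, $\rho=0$. Then $p>0$ and $\eta=\theta=0$, so \eqref{eq:key} gives $b=0$. Equation \eqref{eq:quadratic} becomes $z\,\big(p(1+z)+a\big)=0$. The second factor has positive real part, so $z=0$.

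For such an eigenvector, \eqref{eq:model} gives $B\phi=G\phi=0$, and $b=0$ gives $\tilde G\phi=0$. A nontrivial Jordan chain starting from it would produce a solution with angle $\phi_1+t\phi$ and constant voltage. Inserting this solution into the first equation of \eqref{eq:model} and multiplying by $\phi^*$ leaves $\phi^*(\Lambda_p-B')\phi=0$. This is impossible, because $\Lambda_p-B'=(\Lambda_p+\tau C)/2\succ0$. Hence zero is semisimple, and the statements about solutions follow from the Jordan form.
\end{proof}

The last sentence of Theorem~\ref{thm:main} contains the conclusion of \cite{N}, where the equilibrium is taken to be unique. In islanded operation $B$ and $G$ have zero row sums, so a uniform shift of all angles is in fact also an equilibrium. The theorem covers that case as well.

\section{Numerical Examples}\label{sec:examples}
The numerical values below refer to two buses joined by one line, so that $[X]_{12}=X$. Let $\tau=1$ and $\Delta=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$. Every matrix used has the eigenvectors $(1,1)^\top$ and $(1,-1)^\top$, so the conditions can be checked on eigenvalues.

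For $0\le\varepsilon\le1$, take
\begin{gather*}
B=G=B'=\Delta+\varepsilon I,\qquad \tilde B=\tilde G=\varepsilon I,\\
G'=0,\qquad\Lambda_p=\Lambda_q=10I.
\end{gather*}
Then $0\preceq K\preceq4I\preceq C$, $F\succeq10I$, $D\succeq7I$, and $S\succeq B\succeq B^2/7\succeq HD^{-1}H$. Theorem~\ref{thm:main} therefore applies. The value $\varepsilon=0$ describes an unloaded island. For $\varepsilon>0$ the buses carry loads and are tied to a stiff source, and the origin is exponentially stable because $B\succ0$.

\subsection{Effect of the Misprint}\label{sec:misprint}
The fifth condition is printed in \cite{N} as $[\Lambda_q]_{ik}-[B]_{ik}/\tau\succ0$. The proof there requires $\hat\Pi_{22}=2(\Lambda_q-B'/\tau)\succ0$, so a prime has been dropped. Without the prime, the statement is false. Take
\begin{gather*}
B=G=\Delta,\quad \tilde B=I,\quad \tilde G=2I,\quad B'=8I+20\Delta,\\
G'=6I,\quad \Lambda_p=200I,\quad \Lambda_q=7I.
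\end{gather*}
These matrices meet all the sign assumptions of \cite{N}, and the relevant eigenvalues are as follows.
\begin{center}
\begin{tabular}{c|ccccccc}
 & $B$ & $H$ & $K$ & $C$ & $F$ & $D$ & $S$\\\hline
$(1,1)^\top$ & $0$ & $3$ & $5$ & $184$ & $7$ & $-1$ & $-2$\\
$(1,-1)^\top$ & $2$ & $5$ & $7$ & $104$ & $9$ & $-41$ & $2$
\end{tabular}
\end{center}
All six printed conditions hold, including the second, which reads $C+4B\succ0$. However, along $(1,1)^\top$ the characteristic polynomial of \eqref{eq:model} is
\begin{multline*}
(200s^2+192s)(8-s)-6s(2-6s)\\=s\,(1524+1444s-200s^2),
\end{multline*}
which has a positive root.

\subsection{Effect of Loads in Islanded Operation}
Consider any network in which $B$ has zero row sums and $\tilde G\succeq0$ is diagonal. Then $[B]_{ik}$ annihilates $(1,1)^\top$. Since \eqref{eq:condB} implies $2[B]_{ik}\succeq[\tilde G]_{ik}$, testing against this vector gives
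\[
\tilde G_{ii}/n_i+\tilde G_{kk}/n_k\le0
\]
on every line, and so $\tilde G=0$. The corrected conditions therefore cannot certify an island with resistive loads. In particular, they cannot be met if the zero row sums and the strict inequality $\tilde G\succ0$ of \cite{N} are both imposed. Section~\ref{sec:main} uses neither property, so the proof does not rest on this degeneracy, and it applies in the feasible cases exhibited above.

\section{Conclusion}\label{sec:conclusion}
For the reduced-order model \eqref{eq:model} under \eqref{eq:signs}, the corrected conditions of \cite{N} ensure stability because they make one scalar quadratic positive for every mode with a nonzero voltage component. This gives exponential convergence to an equilibrium from five of the six conditions, without a Lyapunov function. Certifying islands with resistive loads requires a change to \eqref{eq:condB} itself, which is not attempted here.

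\begin{thebibliography}{9}
\bibitem{N}
S.~P. Nandanoori, S.~Kundu, W.~Du, F.~K. Tuffner, and K.~P. Schneider, ``Distributed small-signal stability conditions for inverter-based unbalanced microgrids,'' \emph{IEEE Transactions on Power Systems}, vol.~35, no.~5, pp. 3981--3990, 2020. Equation numbers and the misprint refer to arXiv:2003.07979.

\bibitem{Vmodel}
P.~Vorobev, P.-H. Huang, M.~Al~Hosani, J.~L. Kirtley, and K.~Turitsyn, ``High-fidelity model order reduction for microgrids stability assessment,'' \emph{IEEE Transactions on Power Systems}, vol.~33, no.~1, pp. 874--887, 2018.

\bibitem{Vrules}
P.~Vorobev, P.-H. Huang, M.~Al~Hosani, J.~L. Kirtley, and K.~Turitsyn, ``A framework for development of universal rules for microgrids stability and control,'' in \emph{56th IEEE Conference on Decision and Control}, 2017, pp. 5125--5130.

\bibitem{TM}
F.~Tisseur and K.~Meerbergen, ``The quadratic eigenvalue problem,'' \emph{SIAM Review}, vol.~43, no.~2, pp. 235--286, 2001.

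\bibitem{Schiffer}
J.~Schiffer, D.~Goldin, J.~Raisch, and T.~Sezi, ``Synchronization of droop-controlled microgrids with distributed rotational and electronic generation,'' in \emph{52nd IEEE Conference on Decision and Control}, 2013.

\bibitem{GS}
A.~Gholami and X.~A. Sun, ``Stability of multi-microgrids: New certificates, distributed control, and Braess's paradox,'' arXiv:2103.15308, 2021.

\bibitem{Vdec}
P.~Vorobev, S.~Chevalier, and K.~Turitsyn, ``Decentralized stability rules for microgrids,'' in \emph{American Control Conference}, 2019.

\bibitem{Vpnp}
P.~Vorobev, A.~Gorbunov, Y.~Chen, J.~Bialek, and B.~Chaudhuri, ``Plug-and-play stability certificates compliant with black-box models of devices,'' arXiv:2609.26510, 2026.
\end{thebibliography}
\end{document}
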